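\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PoA}{\mathit{PoA}}
\newcommand{\PoS}{\mathit{PoS}}

\begin{document}
\title{Why Does Bargained Routing Help?\\ A Short Proof for Parallel Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users who share a network may bargain over their routing instead of settling at a Nash equilibrium. Blocq and Orda studied this for finitely many users who split their traffic over parallel links and all minimize their own delay. They proved that, whenever the equilibrium is not socially optimal, the {\em Nash Bargaining Scheme} strictly lowers the cost of every user, so that the {\em Price of Selfishness} is below the {\em Price of Anarchy}. Their proof rests on five lemmas and an iterative exchange of flow. We give a short proof, which consists of one shift of flow between two links and one derivative. It applies to strictly increasing, convex, continuously differentiable link delays, and drops their assumption that all delays are the same function of the residual capacity. In the same setting, we replace their exchange algorithm by a formula for a socially optimal routing that every user strictly prefers to the inefficient equilibrium.
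\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
When several users each route their own traffic, the resulting Nash equilibrium may have a larger total delay than a centrally chosen routing. The {\em Price of Anarchy (PoA)}~\cite{KP} is the ratio of the two. Users who can sign a binding agreement may try to recover this loss, but each of them can refuse to sign and fall back on the equilibrium. A lower total delay is therefore not enough: the agreement should benefit every user, and it should do so without side payments.

It is not obvious that such an agreement exists. A small user may send all of its traffic over the fastest link at equilibrium, and then lose if the optimal flow is simply divided in proportion to the demands. Blocq and Orda~\cite{BO} showed that, on parallel links with ``homogeneous'' costs, an agreement that benefits everyone exists whenever $\PoA>1$. This is the main theorem of their study. Our purpose is to give it a short proof.

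\subsection{Previous Work}
The routing game is due to Orda, Rom and Shimkin~\cite{ORS}, who proved existence, uniqueness and monotonicity properties of its equilibrium. In particular, the sets of links used by the different users are nested; see~\cite{BFH} for series-parallel networks. Dubey~\cite{Dubey} used first-order conditions to show that equilibria of smooth games are generically Pareto inefficient. Our argument is also of first order, but it has to cover every instance with $\PoA>1$.

La and Anantharam~\cite{LA} studied the repeated game on parallel links. They obtained a socially optimal outcome in which no user pays more than at the one-shot equilibrium. We cite this result without having compared its proof with ours, and claim no priority for that weak-inequality statement. A cooperative model with worst-case costs in place of equilibrium costs is treated in~\cite{BO2}.

The closest work is~\cite{BO}, which contains the only proof of the theorem that we know. It assumes that all delays are one function of the residual capacity, and uses this to order the links (Lemmas 2.1 and 2.2 there). It then locates a threshold link between the equilibrium and the optimum (Lemma 2.3). Finally, it starts from the proportional division of the optimum, shows by a case analysis that a useful exchange of flow is always available (Lemma 3.1), and iterates such exchanges (Lemma 3.2). We borrow one idea from the proof of their Lemma 2.3, namely summing the users' optimality conditions on a link. We do not invoke any result of~\cite{BO}.

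\subsection{Our Contribution}
At equilibrium, every user has flow on the fastest link, and no used link has a larger marginal social cost. If the equilibrium is inefficient, the system therefore gains by moving a little flow from that link to some slower one. The only question is who should move. We let each user move an amount proportional to the benefit it draws from the resulting change in the two delays. All users then gain together.

For the model of Section~\ref{sec:model}, in which the delays are strictly increasing, convex and continuously differentiable, the contributions are as follows.
\begin{itemize}
\item We prove the main theorem of~\cite{BO}, Theorem 3.1 there, in full and without the residual-capacity assumption (Theorem~\ref{thm:main}). The whole proof consists of Lemmas~\ref{lem:eq} and~\ref{lem:shift} and a two-line deduction.
\item The proof in~\cite{BO} also shows that the improving routing can be chosen socially optimal. We recover this by an explicit formula (Theorem~\ref{thm:opt}). For $N$ users, it implies that bargaining removes at least a fraction $1/N$ of the excess cost of the equilibrium (Corollary~\ref{cor:bound}).
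\end{itemize}
For completeness, we include condensed versions of the arguments of~\cite{BO} that bargaining is socially optimal for two users and for equal demands.

Section~\ref{sec:model} presents the model and the one fact about equilibria that we need. Section~\ref{sec:hom} contains the proofs, and Section~\ref{sec:conc} concludes.

\section{Model and Game Theoretic Formulations}\label{sec:model}

\subsection{Model}
There are $N$ users and $L$ parallel links. User $i$ has a demand $r^i>0$ and chooses flows $f_l^i\ge0$ with $\sum_l f_l^i=r^i$. These choices form a {\em profile} $\mathbf f$, whose link flows are $f_l=\sum_i f_l^i$. Link $l$ has a capacity $c_l\in(0,\infty]$, and $\sum_l c_l>R:=\sum_i r^i$. We call the costs {\em homogeneous} if the following hold.
\begin{itemize}
\item[A1] The cost of user $i$ is $J^i(\mathbf f)=\sum_l f_l^i\,T_l(f_l)$, where $0\cdot\infty=0$.
\item[A2] The delay $T_l:[0,\infty)\to[0,\infty]$ is continuous, and is finite exactly on $[0,c_l)$.
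\item[A3] On $[0,c_l)$, $T_l$ is strictly increasing, convex and continuously differentiable.
\end{itemize}
This includes the homogeneous costs of~\cite{BO}, which must also satisfy $T_l(x)=T(c_l-x)$ for a common function $T$ (Assumption H5 there). By A3, $T_l'(x)>0$ for $0<x<c_l$. We write $x^+=\max\{x,0\}$.

\subsection{Game Theoretic Formulation}
\subsubsection{Noncooperative Game}
A {\em Nash Equilibrium Point (NEP)} is a profile at which no user can lower its cost by changing only its own flows. Throughout, $\hat{\mathbf f}$ is a fixed NEP; its existence and uniqueness are treated in~\cite{ORS}, and we do not use uniqueness. Put
\[
\hat J^i=J^i(\hat{\mathbf f}),\qquad t_l=T_l(\hat f_l).
\]
The other users always leave user $i$ a residual capacity greater than $r^i$. Hence the costs $\hat J^i$ are finite and $\hat f_l<c_l$ for all $l$. The Karush--Kuhn--Tucker (KKT) conditions of user $i$ provide a number $\lambda^i$ such that, for all $l$,
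\begin{equation}\label{eq:kkt}
t_l+\hat f_l^i\,T_l'(\hat f_l)\ge\lambda^i,\quad\text{with equality if }\hat f_l^i>0.
\end{equation}

\subsubsection{Cooperative Game}
Let $\cG$ be the convex hull of the finite cost vectors $(J^1(\mathbf f),\dots,J^N(\mathbf f))$. The bargaining problem is {\em essential} if some $\mathbf g\in\cG$ has $g^i<\hat J^i$ for all $i$. As in~\cite{BO}, the {\em Nash Bargaining Scheme (NBS)}~\cite{Nash,Myerson} is the vector $\tilde{\mathbf g}$ that maximizes
\begin{equation}\label{eq:nbs}
\prod_{i=1}^N(\hat J^i-g^i)
\end{equation}
over all $\mathbf g\in\cG$ with $g^i\le\hat J^i$ for every $i$.\footnote{The maximum is attained. By Carath\'eodory's theorem, a maximizing sequence can be taken to consist of lotteries over $N+1$ profiles. Pass to a subsequence along which the probabilities and the profiles converge. Costs are nonnegative and lower semicontinuous, so the limit lottery is a maximizer.}

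\subsection{System Optimization}
The social cost is $J_{sys}=\sum_iJ^i=\sum_l f_lT_l(f_l)$. The marginal social cost of link $l$,
\[
M_l(x)=T_l(x)+xT_l'(x),
\]
is strictly increasing on $[0,c_l)$. Thus $J_{sys}$ is strictly convex in the link flows and has a unique minimizing vector $(f_l^*)$. Among the feasible link flows of finite cost, this vector is characterized by its KKT conditions:
\begin{equation}\label{eq:opt}
f_l^*>0\ \Longrightarrow\ M_l(f_l^*)\le M_n(f_n^*)\quad\text{for all }n.
\end{equation}

Put $m_l=M_l(\hat f_l)$, and call a link {\em fastest} if it minimizes $t_l$. The next lemma says that, at the NEP, a link that is at least as fast as a used link has at least as large a marginal social cost.

\begin{lemma}\label{lem:eq}
With homogeneous costs, the following hold at the NEP.
\begin{enumerate}
\item[(i)] $\hat f_l^i\,T_l'(\hat f_l)=(\lambda^i-t_l)^+$ for all $i$ and $l$. If $a$ is a fastest link, then $\lambda^i>t_a$ and $\hat f_a^i>0$ for all $i$.
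\item[(ii)] If $\hat f_l>0$ and $t_n\le t_l$, then $m_n\ge m_l$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:kkt}), $\lambda^i-t_l=\hat f_l^iT_l'(\hat f_l)>0$ if $\hat f_l^i>0$, and $\lambda^i\le t_l$ otherwise. As every user has flow on some link, this gives (i).

Summing (i) over the users gives $m_n=h(t_n)$ for every link $n$, where $h(t)=t+\sum_i(\lambda^i-t)^+$. Let $j$ be a user with flow on $l$, so that $\lambda^j>t_l$. For $t\le t_l$ we have $h(t)=\lambda^j+\sum_{i\ne j}(\lambda^i-t)^+$, which is nonincreasing in $t$. This gives (ii).
\end{IEEEproof}

\subsection{Prices of Anarchy and Selfishness}
Let $\hat J_{sys}=\sum_i\hat J^i$ and $\tilde J_{sys}=\sum_i\tilde g^i$, and let $J^*_{sys}>0$ be the optimal social cost. The Price of Anarchy and the {\em Price of Selfishness}~\cite{BO} are
\[
\PoA=\hat J_{sys}/J^*_{sys},\qquad \PoS=\tilde J_{sys}/J^*_{sys}.
\]
The {\em gain} of user $i$ at a profile $\mathbf f$ is $\hat J^i-J^i(\mathbf f)$. At a socially optimal profile, the gains sum to $\Delta:=\hat J_{sys}-J^*_{sys}$.

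\section{Homogeneous Costs}\label{sec:hom}
We first show that all users can gain by shifting flow between the same two links.

\begin{lemma}\label{lem:shift}
With homogeneous costs and $\PoA>1$, there is a profile at which every user has a positive gain.
\end{lemma}
\begin{IEEEproof}
The link flows of the NEP violate (\ref{eq:opt}), so there are links $l,b$ with $\hat f_l>0$ and $m_b<m_l$. Let $a$ be a fastest link. Lemma~\ref{lem:eq}(ii), applied twice, gives
\[
t_b>t_l\ge t_a\qquad\text{and}\qquad m_a\ge m_l>m_b.
\]
Define
\[
d^i=\hat f_a^i\,T_a'(\hat f_a)-\hat f_b^i\,T_b'(\hat f_b).
\]
By Lemma~\ref{lem:eq}(i), $d^i=\min\{\lambda^i,t_b\}-t_a>0$. Moreover,
\[
D:=\sum_i d^i=(m_a-t_a)-(m_b-t_b).
\]

Let each user $i$ move $\epsilon d^i$ units of flow from $a$ to $b$. This is feasible for small $\epsilon>0$, because every user has flow on $a$ and $\hat f_b<c_b$. The flow on $a$ falls by $\epsilon D$, and the flow on $b$ rises by $\epsilon D$. Hence the right derivative of $J^i$ at $\epsilon=0$ is
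\begin{align*}
&d^i(t_b-t_a)-D\,\hat f_a^i\,T_a'(\hat f_a)+D\,\hat f_b^i\,T_b'(\hat f_b)\\
&\qquad=d^i(t_b-t_a-D)=d^i(m_b-m_a)<0.
\end{align*}
For small $\epsilon>0$, all $N$ costs are thus strictly lower.
\end{IEEEproof}

The main theorem of~\cite{BO} follows.

\begin{theorem}\label{thm:main}
In the game of Section~\ref{sec:model}, with homogeneous costs, suppose that $\PoA>1$. Then:
\begin{enumerate}
\item The $N$-player bargaining problem is essential.
\item At the NBS, $\tilde g^i<\hat J^i$ for every user $i$, and $\PoS<\PoA$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first claim is Lemma~\ref{lem:shift}. It makes the maximum of (\ref{eq:nbs}) positive, so $\tilde g^i<\hat J^i$ for all $i$, and summing over $i$ gives $\PoS<\PoA$.
\end{IEEEproof}

\subsection{A Socially Optimal Agreement}
The proof of Theorem~\ref{thm:main} is complete. We now show, using only Lemma~\ref{lem:eq}, that the improving profile can also be chosen socially optimal, as in~\cite[Lemma 3.2]{BO}. Each user keeps a fraction of its equilibrium flow on each link and places the rest in a common pool. The pool fills the links up to the optimum and is shared in proportion to the contributions. The fractions are chosen so that a user would exactly break even if pooled flow had a certain delay $\tau$.

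\begin{theorem}\label{thm:opt}
In the game of Section~\ref{sec:model}, with homogeneous costs, suppose that $\PoA>1$. Then the profile $\bar{\mathbf f}$ in (\ref{eq:bar}) below has link flows $(f_l^*)$ and gives every user a positive gain.
\end{theorem}
\begin{IEEEproof}
Discard the links with $\hat f_l=f_l^*=0$, and put $t_l^*=T_l(f_l^*)$. Let $A$ be the set of links with $\hat f_l>f_l^*$, and let $B$ consist of the remaining links. Both sets are nonempty, since the two vectors of link flows differ and have the same sum.

{\em The threshold.} Let $a\in A$ and $b\in B$. Then $f_b^*>0$, so (\ref{eq:opt}) gives
\begin{equation}\label{eq:chain}
t_b\le m_b\le M_b(f_b^*)\le M_a(f_a^*)<m_a.
\end{equation}
By Lemma~\ref{lem:eq}(ii), $t_a<t_b$. In particular, every fastest link lies in $A$. Fix $\tau$ with $\max_{a\in A}t_a<\tau<\min_{b\in B}t_b$. Then
\[
t_a^*<t_a<\tau<t_b\le t_b^*\qquad(a\in A,\ b\in B),
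\]
so the fractions
\[
\theta_l=\frac{t_l-\tau}{t_l^*-\tau}
\]
lie in $(0,1]$ and are smaller than $1$ on $A$.

{\em The retained flow fits.} We claim that $\theta_l\hat f_l\le f_l^*$ for all $l$. This is clear on $B$. For $a\in A$, (\ref{eq:chain}) gives $\tau<M_a(f_a^*)$. Hence $x(\tau-T_a(x))$, whose derivative is $\tau-M_a(x)$, decreases on $[f_a^*,\hat f_a]$. Thus $\hat f_a(\tau-t_a)\le f_a^*(\tau-t_a^*)$, which is the claim.

{\em The profile.} User $i$ contributes $\rho^i=\sum_l(1-\theta_l)\hat f_l^i$ to the pool. This is positive, because $i$ has flow on a fastest link. The pool has size $\rho=\sum_i\rho^i=\sum_l(f_l^*-\theta_l\hat f_l)$. Set
\begin{equation}\label{eq:bar}
\bar f_l^i=\theta_l\hat f_l^i+\frac{\rho^i}{\rho}\,(f_l^*-\theta_l\hat f_l).
\end{equation}
These flows are nonnegative, and they sum to $r^i$ over $l$ and to $f_l^*$ over $i$. Multiply (\ref{eq:bar}) by $t_l^*-\tau$ and sum over $l$. Since $\theta_l(t_l^*-\tau)=t_l-\tau$, we obtain
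\begin{align*}
J^i(\bar{\mathbf f})-\tau r^i&=(\hat J^i-\tau r^i)\\
&\quad+\frac{\rho^i}{\rho}\Big[(J^*_{sys}-\tau R)-(\hat J_{sys}-\tau R)\Big].
\end{align*}
So user $i$ gains exactly $(\rho^i/\rho)\,\Delta>0$.
\end{IEEEproof}

Given the equilibrium and optimal flows and their delays, (\ref{eq:bar}) is evaluated in $O(NL)$ arithmetic operations. This matches the bound for the exchange algorithm in~\cite[Proposition 3.1]{BO}.

\begin{example}
Let $T_1(x)=x$, $T_2(x)=1+x$, $r^1=0.2$ and $r^2=1.8$. At the NEP, $\hat{\mathbf f}^1=(0.2,0)$ and $\hat{\mathbf f}^2=(1.1,0.7)$, with costs $0.26$ and $2.62$. The optimal link flows are $(1.25,0.75)$, with social cost $2.875$. Dividing them in proportion to the demands would raise the cost of user $1$ to $0.2875$. With $\tau=1.5$ we have $\theta_1=\theta_2=0.8$, and (\ref{eq:bar}) gives $\bar{\mathbf f}^1=(0.181,0.019)$ and $\bar{\mathbf f}^2=(1.069,0.731)$. The costs fall to $0.2595$ and $2.6155$.
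\end{example}

Combining Theorem~\ref{thm:opt} with the familiar proportional fairness inequality~\cite{Kelly} quantifies the gap between the two prices.

\begin{corollary}\label{cor:bound}
With homogeneous costs and $\PoA>1$,
\[
\PoS\le\PoA-\frac{\PoA-1}{N}.
\]
\end{corollary}
\begin{IEEEproof}
Let $u^i=\hat J^i-\tilde g^i>0$ and $v^i=\hat J^i-J^i(\bar{\mathbf f})>0$. Since $\cG$ is convex, $\sum_i\log\big((1-s)u^i+sv^i\big)$ is maximized over $s\in[0,1]$ at $s=0$. Differentiating there gives
\[
N\ge\sum_i\frac{v^i}{u^i}\ge\frac{\sum_iv^i}{\sum_iu^i}=\frac{\Delta}{\hat J_{sys}-\tilde J_{sys}}.
\]
Thus $\tilde J_{sys}\le\hat J_{sys}-\Delta/N$. Divide by $J^*_{sys}$.
\end{IEEEproof}

\subsection{Two Users and Identical Users}
The next statement combines Theorem 3.2 of~\cite{BO} with the conclusion $\PoS=1$ of Theorem 3.3 there. The profiles in its proof come from that paper.

\begin{theorem}\label{thm:special}
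In the game of Section~\ref{sec:model}, with homogeneous costs, suppose that $N=2$ or that all demands are equal. Then $\PoS=1$, and the NBS is the cost vector of a single socially optimal profile.
\end{theorem}
\begin{IEEEproof}
If $\Delta=0$, the NEP is such a profile. Let $\Delta>0$. Every $\mathbf g\in\cG$ satisfies $\sum_i(\hat J^i-g^i)\le\Delta$. By the inequality of arithmetic and geometric means, the product (\ref{eq:nbs}) is at most $(\Delta/N)^N$, with equality exactly when every factor is $\Delta/N$. It therefore suffices to find a profile at which every user gains $\Delta/N$.

Let $N=2$. Since $\sum_l(f_l^*-\hat f_l^2)^+\ge R-r^2=r^1$, we can choose $0\le x_l\le(f_l^*-\hat f_l^2)^+$ with $\sum_lx_l=r^1$. User $1$ plays a best reply at the NEP, so
\[
\hat J^1\le\sum_lx_lT_l(x_l+\hat f_l^2)\le\sum_lx_lT_l(f_l^*).
\]
Hence user $1$ gains at most $0$ at the optimal profile in which it sends $x_l$ and user $2$ sends $f_l^*-x_l$. Exchanging the roles gives an optimal profile at which user $1$ gains at least $\Delta$. All profiles on the segment between these two are optimal, and at one of them both users gain $\Delta/2$.

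Now let the demands be equal. By Lemma~\ref{lem:eq}(i), $\lambda^i>\lambda^j$ would give $\hat f_l^i\ge\hat f_l^j$ on all links, strictly on a fastest one, and hence $r^i>r^j$. So all users have the same multiplier, the same flows and the same cost at the NEP. At the profile $f_l^i=f_l^*/N$, each of them gains $\Delta/N$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
On parallel links with homogeneous costs, bargaining improves on an inefficient equilibrium for a simple reason: all users share the fastest link, and that link is overloaded. This yields the main theorem of~\cite{BO} through a single shift of flow, and a socially optimal agreement through a single formula. Neither argument needs any relation between the delay functions of different links.

Both arguments do require that all users measure the same delays and have access to all links. We have not treated general topologies or the heterogeneous objectives considered in~\cite{BO}. We also do not know whether Corollary~\ref{cor:bound} is close to tight when $N>2$.

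\end{document}
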